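# SHARP PARAMETER CONDITIONS FOR THE SUPERLINEAR CONVERGENCE OF PEARSON–McCORMICK UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao proved that affine combinations of Pearson's update and a modified McCormick update converge locally and Q-superlinearly for every bounded sequence of weights $\theta_k$. We ask which weights are allowed when McCormick's update is left unmodified. We consider bounded weights fixed in advance, unit steps, and zeros at which the Jacobian is symmetric, positive definite and Lipschitz. In two or three variables, local Q-superlinear convergence holds for all such problems if and only if $\sum(\theta_{k+1}-\theta_k)^2<\infty$. In four or more variables, it holds if and only if $\{\theta_k\}$ is the sum of a sequence of bounded variation and a square summable sequence. Every fixed schedule that switches infinitely often between the two classical updates produces unbounded iterates on some smooth strongly convex function of two variables, from certain points arbitrarily near the minimizer.

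**Key words.** Nonlinear equations, rank-one updates, superlinear convergence, bounded variation, counterexamples.

## 1 Introduction

Two classical rank-one secant updates are those of Pearson and McCormick,

$$B_+=B+\frac{(y-Bs)y^T}{y^Ts},\qquad B_+=B+\frac{(y-Bs)(B^Ts)^T}{s^TBs}.\tag{1}$$

Broyden, Dennis and Moré [2] showed that each is locally Q-superlinearly convergent when the Jacobian at the solution is symmetric and positive definite. Todd [9] proposed a particular affine combination of the two. The proofs in [2] control $B$ for one update and $B^{-1}$ for the other, and Liao [6] pointed out that they do not directly apply to combinations. Liao therefore replaced $B^Ts$ by $Bs$ in (1), and proved local superlinear convergence of the resulting class $\mathcal A$ for all bounded weights. Stachurski [8] had proved such a theorem for the rank-two Broyden class, and Ip and Todd [5] treat another rank-one class.

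These results suggest that the modification is only a convenience for the proof. We show that without it the theorem is false, and we determine exactly which bounded sequences of weights can be used. The answer depends on how the weights oscillate, and it changes between dimensions three and four. We know of no earlier characterization of this kind.

The convergence proofs use the bounded deterioration method of [2], with a measure of error that depends on the weight. In dimension three they also use Gay's termination argument [3], in a subspace form related to that of Gerber and Luk [4]. For the counterexamples we first prescribe the iteration and then fit a function to it. This approach was used for the Q-order of variable metric methods by Yuan [10] and, with flat smooth perturbations of a quadratic, by Liu, Li and Wen [7].

## 2 The class $\mathcal P$ of rank-one update methods

Let $F$ be continuously differentiable on an open convex subset of $R^n$, with values in $R^n$ and Jacobian $J(x)$. As in [6], we assume that $F(x_*)=0$, that $J_*=J(x_*)$ is symmetric and positive definite, and that

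$$\|J(x)-J_*\|\le\kappa_0\|x-x_*\|.$$

We use the Euclidean norm for vectors and the Frobenius norm and inner product for matrices.

**Algorithm**

0. Choose a bounded real sequence $\{\theta_k\}$ and put $c_k=1-\theta_k$. Choose $x_0$ and $B_0$, and set $k=0$.
1. Stop if $F(x_k)=0$. Otherwise let $s_k=-B_k^{-1}F(x_k)$, $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.
2. Put
$$B_{k+1}=B_k+(y_k-B_ks_k)w_k^T,\qquad w_k=\theta_k\frac{y_k}{y_k^Ts_k}+c_k\frac{B_k^Ts_k}{s_k^TB_ks_k},\tag{2}$$
omitting any term of weight zero. Increase $k$ and return to step 1.

These methods form the class $\mathcal P$. Pearson's update has $\theta_k=1$ and McCormick's has $\theta_k=0$. The method *breaks down* if it meets a singular $B_k$ or a zero denominator before finding a solution.

**Definition 1** The sequence $\{\theta_k\}$ is *admissible in dimension $n$* if every $F$ as above has the following property. For all $(x_0,B_0)$ sufficiently near $(x_*,J_*)$, the method is well defined and either stops at $x_*$ or converges to $x_*$ Q-superlinearly.

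Two conditions will appear:

**(Q)** $\sum_k(\theta_{k+1}-\theta_k)^2<\infty$.

**(V)** $\theta_k=\theta_k'+\theta_k''$, where $\sum_k|\theta'_{k+1}-\theta'_k|<\infty$ and $\sum_k(\theta_k'')^2<\infty$.

Clearly (V) implies (Q). We shall prove that admissibility is equivalent to (Q) for $n=2,3$, and to (V) for $n\ge4$.

## 3 Superlinear convergence

The method is invariant under the substitutions $x\to J_*^{1/2}(x-x_*)$, $F\to J_*^{-1/2}F$, $B\to J_*^{-1/2}BJ_*^{-1/2}$. We therefore take $x_*=0$ and $J_*=I$, and write

$$E_k=B_k-I,\qquad z_k=s_k/\|s_k\|,\qquad \rho_k=\|E_kz_k\|.$$

For a unit vector $z$ let $P_z=I-zz^T$, $h=z^TEz$ and $\rho=\|Ez\|$. When $y=s$, the update (2) takes $E$ to

$$T_c(E,z)=E(I-zw^T),\qquad w=z+\frac{c}{1+h}P_zE^Tz.\tag{3}$$

This matrix annihilates $z$ and does not depend on the sign of $z$.

In this section the parameters $c$ and $\beta$ lie in a fixed bounded interval, and $\delta>0$ is a sufficiently small number depending on that interval. The constants $C$, and those in $O(\cdot)$, do not depend on $\delta$. For $\|E\|\le2\delta$ we have

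$$w=z+cE^Tz+O(\rho),\qquad \|T_c(E,z)\|\le(1+C\delta)\|E\|.\tag{4}$$

**Lemma 3.1** *If $\|E_k\|\le\delta$ and $x_k\ne0$ is sufficiently small, then step $k$ is defined and*

$$\|x_{k+1}\|\le\min\{\tfrac12,\;C(\rho_k+\|x_k\|)\}\,\|x_k\|,$$

$$E_{k+1}=T_{c_k}(E_k,z_k)+O(\|x_k\|),\qquad F(x_{k+1})=-\|s_k\|\big(E_kz_k+O(\|x_k\|)\big).$$

*Proof.* The factor $\frac12$ follows from $x_{k+1}=B_k^{-1}(E_kx_k+x_k-F(x_k))$. The Lipschitz condition then gives $y_k=s_k+O(\|x_k\|\|s_k\|)$. Substitute this in (2) and in $F(x_{k+1})=y_k-B_ks_k$, and use $\|x_{k+1}\|\le2\|F(x_{k+1})\|$. □

To prove admissibility it is thus enough to show that $\|E_k\|\le\delta$ for all $k$ and that $\rho_k\to0$. We measure the error by

$$G_\beta(E)=(I+\beta E)^{-1}E,\qquad \Phi_\beta(E)=\|G_\beta(E)\|^2.$$

Here $G_0=B-I$ and $G_1=I-B^{-1}$ are the two errors used in [2].

**Lemma 3.2** *For $\|E\|\le2\delta$ we have $\frac12\|E\|^2\le\Phi_\beta(E)\le2\|E\|^2$ and*

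$$\Phi_{\beta'}(E)\le(1+|\beta'-\beta|)\,\Phi_\beta(E),\tag{5}$$

$$\Phi_\beta(T_c(E,z))\le(1+(c-\beta)^2)\,\Phi_\beta(E)-\tfrac12\rho^2.\tag{6}$$

*Proof.* The first claim is clear, and (5) follows from $\partial_\beta G_\beta=-G_\beta^2$. Let $E_+=T_c(E,z)$, $G=G_\beta(E)$ and $G_+=G_\beta(E_+)$. Since

$$G_+-G=(I+\beta E_+)^{-1}(E_+-E)(I+\beta E)^{-1},$$

the rows of $G_+-G$ are multiples of $v^T=w^T(I+\beta E)^{-1}$. Also $G_+z=0$, so $G_+=G-Gz\,v^T/v^Tz$. By (4), $v/v^Tz=z+q$ with $q\perp z$ and $\|q\|\le C(\rho+|c-\beta|\|E\|)$. Hence

$$\begin{aligned}\|G_+\|^2&=\|G\|^2-(1-\|q\|^2)\|Gz\|^2-2(Gz)^TGq\\
&\le\|G\|^2-(1-C\delta)\rho^2+C|c-\beta|\,\rho\,\|E\|^2.\end{aligned}$$

The last term is at most $\rho^2/4+C^2(c-\beta)^2\|E\|^4$, which gives (6). □

**Theorem 3.3** *A sequence satisfying (V) is admissible in every dimension.*

*Proof.* Write $c_k=\beta_k+d_k$, with $\{\beta_k\}$ of bounded variation and $\{d_k\}$ square summable. Then

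$$M=\prod_k(1+|\beta_{k+1}-\beta_k|)(1+d_k^2)<\infty.$$

If $\|E_j\|\le\delta$ for $j\le k$ and $x_0$ is small, the two lemmas give $\|E_{k+1}\|\le2\delta$ and

$$\Phi_{\beta_{k+1}}(E_{k+1})+\tfrac12\sum_{j\le k}\rho_j^2\le M\big(2\|E_0\|^2+C\|x_0\|\big).$$

For small $E_0$ and $x_0$ the right side is at most $\delta^2/2$. By induction $\|E_k\|\le\delta$ for all $k$, and $\sum\rho_k^2<\infty$. □

In dimension three we can do better by estimating several steps together. A *run* of length $m$ consists of $3\times3$ matrices $E_0,\dots,E_m$ of norm at most $\delta$, with $E_0$ singular, and unit vectors $z_0,\dots,z_{m-1}$, such that

$$E_{j+1}=T_{c_j}(E_j,z_j)=E_j-u_jw_j^T,\qquad u_j=E_jz_j,$$

with $w_j$ as in (3). We require that $u_j$ be a nonzero multiple of $(I+E_j)z_{j+1}$ for $j<m-1$, and that $u_{m-1}=0$. Thus a run is the method applied to $F(x)=x$ until it stops. Let $K_j$ be the smallest $E_j$-invariant subspace containing $u_j$.

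**Lemma 3.4** *The recursion defining a run reaches $u_j=0$ for some $j\le4$. The eigenvalues of $E_m$ are those of $E_0$, with the eigenvalues of $E_0|_{K_0}$ replaced by zeros.*

*Proof.* Suppose $u_j\neq0$. Since $E_{j+1}-E_j=-u_jw_j^T$, the space $K_j$ is also the smallest $E_{j+1}$-invariant subspace containing $u_j$. As $(I+E_{j+1})z_{j+1}$ is a nonzero multiple of $u_j$, the vector $z_{j+1}$ generates the same subspace. Therefore

$$z_{j+1}\in K_j,\qquad K_{j+1}=E_{j+1}K_j\subset K_j.\tag{7}$$

If $K_{j+1}=K_j$, then $E_{j+2}z_{j+1}=0$ shows that $K_{j+2}\ne K_{j+1}$. Since $K_0\subset\operatorname{range}E_0$ has dimension at most two, the first claim follows.

The range of $E_m-E_j$ lies in $K_j$. So $E_m$ maps each $K_j$, $j<m-1$, into $K_{j+1}$ and is nilpotent on $K_0$. On $R^3/K_0$ it induces the same map as $E_0$. □

Let $\operatorname{adj}E$ be the adjugate of $E$, and put $V(E)=\|E\|^2+\|\operatorname{adj}E\|$.

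**Lemma 3.5** *If a run does not change the eigenvalues, then*

$$V(E_m)+\tfrac14R\le(1+C\tau)V(E_0),$$

*where $R=\sum_{j<m}\|u_j\|^2$ and $\tau=\sum_{j<m-1}(c_{j+1}-c_j)^2$.*

*Proof.* We may assume $u_0\ne0$. By Lemma 3.4, $E_0$ is nilpotent on $K_0$, so its range contains a nonzero null vector. The eigenvalues of $E_0$ and $E_m$ are therefore $0,0,\lambda$.

Put $N_j=\operatorname{adj}E_j$, $\nu_j=\|N_j\|$ and $\Psi_j=\langle E_j,N_j\rangle$. For $j=0,m$ we have $N_j=E_j^2-\lambda E_j$ and $E_jN_j=0$, whence

$$G_\beta(E_j)=\frac{E_j-\beta N_j}{1+\beta\lambda}.$$

Applying (6) to every step with $\beta=c_0$, we get

$$\|E_m\|^2+\tfrac13R\le(1+C\tau)\|E_0\|^2+C|\Psi_m-\Psi_0|+C|\nu_m^2-\nu_0^2|.\tag{8}$$

If $E_0$ has rank one, all $N_j$ vanish and we are done. Otherwise there is an orthonormal basis in which

$$E_0=\begin{pmatrix}0&a&p\\0&\lambda&b\\0&0&0\end{pmatrix},\qquad N_0=\nu_0e_1e_3^T.$$

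*The trace.* Let $h_j=z_j^Tu_j$. For $j<m-1$ we have $u_j=t(I+E_j)z_{j+1}$ with $|t|\le2\|u_j\|$, and $E_jz_{j+1}=u_{j+1}+(w_j^Tz_{j+1})u_j$. Hence $E_ju_j=O(R)$, and (4) gives $w_j^Tu_j=h_j+O(R)$. The run does not change the trace, so

$$\sum_j h_j=O(R).\tag{9}$$

*The adjugate.* Since $\operatorname{adj}(I-z_jw_j^T)=z_jw_j^T$ and $E_jN_j=0$,

$$N_{j+1}=\Big(1-\frac{c_jh_j}{1+h_j}\Big)z_jz_j^TN_j.$$

By (9), the product of the scalar factors is $1+O(R+\tau)$. Put $z_{-1}=e_1$, choose signs so that $z_j^Tz_{j-1}\ge0$, and define $\gamma\in[0,1]$ by $1-\gamma^2=\prod_{j=0}^{m-1}z_j^Tz_{j-1}$. Then

$$z_j=e_1+O(\gamma),\qquad N_m=\nu_mz_{m-1}e_3^T,\qquad \nu_m=\nu_0\big(1-\gamma^2+O(R+\tau)\big).\tag{10}$$

Thus $\Psi_0=\nu_0p$ and $\Psi_m=\nu_mp'$, where $p'=z_{m-1}^TE_me_3$.

*The change in $p$.* We claim that

$$|p'-p|\le C(\delta\gamma^2+\gamma\sqrt R+R+\tau).\tag{11}$$

We have $z_{m-1}^Tu_j=h_j+O(\gamma\sqrt R)$ and, by (4), $w_j^Te_3=c_0p+O(\gamma+\sqrt R+\sqrt\tau)$. With (9) this gives

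$$z_{m-1}^T(E_m-E_0)e_3=O(\gamma\sqrt R+R+\tau).$$

Moreover $z_{m-1}^TE_0e_3=p+O(\delta\gamma^2)+b\zeta$, where $\zeta=e_2^Tz_{m-1}=O(\gamma)$. So (11) will follow from $b\zeta=O(\delta\gamma^2)$.

This is trivial unless $\gamma$ is small. If $\dim K_0=1$, then $z_{m-1}\in K_0=\operatorname{span}(e_1)$ and $\zeta=0$. We may thus assume that $K_0=\operatorname{span}(e_1,e_2)$, so that $\lambda=0$ and $ab\ne0$. Write $z_0=(\xi_1,\xi_2,\xi_3)^T$. The vector $u_0=(a\xi_2+p\xi_3,\,b\xi_3,\,0)^T$ is parallel to $(I+E_0)z_1=e_1+O(\gamma)$, so

$$|b\xi_3|\le C\gamma\,|a\xi_2+p\xi_3|.$$

If $|p\xi_3|>|a\xi_2|$, then $b=O(\delta\gamma)$, which suffices. Otherwise $u_0=a\,(O(\gamma),O(\gamma^2),0)^T$. In that case let $v=e_2-(w_1^Te_2)z_1$, which spans $(I-z_1w_1^T)K_0$. Then

$$q:=E_1v=a(e_2^Tv)e_1-(w_0^Tv)u_0=a\,(1+O(\gamma),O(\gamma^2),0)^T\neq0.$$

By (7), either $K_1=\operatorname{span}(q)$, or $K_1=K_0$ and $K_2=E_2K_0=\operatorname{span}(q)$. In both cases the last nonzero space $K_{m-2}$, which contains $z_{m-1}$, is spanned by $q$. Hence $\zeta=O(\gamma^2)$, and (11) is proved.

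Since $\nu_0\le\delta^2$, we have $\nu_0\gamma\sqrt R\le\delta(\nu_0\gamma^2+R)$. So (10) and (11) give

$$|\Psi_m-\Psi_0|+|\nu_m^2-\nu_0^2|\le C\delta(\nu_0\gamma^2+R)+C\tau\nu_0.$$

Insert this in (8) and add the formula for $\nu_m$ in (10). For small $\delta$ the term $-\nu_0\gamma^2$ absorbs $C\delta\nu_0\gamma^2$, and the lemma follows. □

To pass to the nonlinear iteration we use the Łojasiewicz inequality [1, Corollary 2.6.7]. It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ wherever $g=0$, then $|f|\le C|g|^{1/N}$ for some $C$ and some positive integer $N$. From now on $\delta$ is fixed, and these constants may depend on it.

**Theorem 3.6** *A bounded sequence satisfying (Q) is admissible in dimensions two and three.*

*Proof.* By adjoining a variable and a trivial equation we may take $n=3$. Let $X$ be the compact set of all $(E_0,z_0,\dots,z_4,c_0,\dots,c_4)$ with $\|E_0\|\le\delta/2$, unit vectors $z_j$, and $|c_j|$ at most the bound of our sequence. On $X$ define $E_{j+1}=T_{c_j}(E_j,z_j)$ and $u_j=E_jz_j$. By (4), all $\|E_j\|\le\delta$. Put $R_m=\sum_{j<m}\|u_j\|^2$, $\tau=\sum_{j<4}(c_{j+1}-c_j)^2$ and

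$$\Gamma=|\det E_0|+\sum_{j<4}\|u_j\times(I+E_j)z_{j+1}\|.$$

By Lemma 3.4, the zero set of $\Gamma$ is the union of the compact sets $X_m=\{\Gamma=0,\ u_{m-1}=0\}$, $1\le m\le5$. On $X_m$ the first $m$ steps are a succession of runs, so the eigenvalues change only through replacement by zero.

Let $\Lambda_\alpha(E)=\sum_i|\lambda_i(E)|^\alpha$. By Lemma 3.5 there is a constant $C_1$ such that, on $X_m$, the positive part of

$$V(E_m)+\tfrac14R_m-(1+C_1\tau)V(E_0)$$

vanishes wherever $\Lambda_1(E_0)=\Lambda_1(E_m)$. For some $C_2$ and some $\alpha=1/N$, common to all $m$, it is therefore at most

$$C_2\big(\Lambda_1(E_0)-\Lambda_1(E_m)\big)^\alpha\le C_2\big(\Lambda_\alpha(E_0)-\Lambda_\alpha(E_m)\big).$$

Set $W=V+C_2\Lambda_\alpha$. The minimum below is then nonpositive where $\Gamma=0$. A second use of the Łojasiewicz inequality gives $\sigma\in(0,1]$ such that

$$\min_{1\le m\le5}\Big[W(E_m)+\tfrac14R_m-(1+C_1\tau)W(E_0)\Big]\le C\,\Gamma^{\sigma}\quad\text{on }X.$$

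The same inequality, applied to $W(E)-W(E')$ and $\|E-E'\|$, shows that $W$ is Hölder continuous on $\|E\|\le\delta$. We reduce $\sigma$ so that it is also a Hölder exponent.

Now consider the actual iteration at a time $k\ge1$. Suppose that $x_0$ is small, $\|E_k\|\le\delta/4$, and all earlier $\|E_j\|\le\delta$. By Lemma 3.1 the next five steps are defined and keep $\|E_j\|\le\delta$, unless the method stops at $x_*$. The matrix $E_k$, with these five directions and weights, is a point of $X$. The matrices generated from this point differ from the actual ones by $O(\|x_k\|)$.

Since $B_{j+1}-B_j=F(x_{j+1})w_j^T$, the vector $B_jz_{j+1}$ is parallel to $F(x_{j+1})$. So Lemma 3.1 gives $\Gamma=O(\|x_{k-1}\|)$. Consequently, for some $m\le5$,

$$W(E_{k+m})+\tfrac14\sum_{j=k}^{k+m-1}\rho_j^2\le(1+C_1\tau_k)W(E_k)+C(2^{-k}\|x_0\|)^\sigma,$$

where $\tau_k=\sum_{j=k}^{k+3}(c_{j+1}-c_j)^2$.

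By (Q), $\sum\tau_k<\infty$. We apply the last estimate repeatedly, starting at $k=1$. At each time $l$ so reached,

$$W(E_l)+\tfrac14\sum_{1\le j<l}\rho_j^2\le C\big(W(E_1)+\|x_0\|^\sigma\big).$$

As $W(E)\ge\|E\|^2$ and $W(0)=0$, small initial data ensure $\|E_l\|\le\delta/4$, and the induction continues. Hence all $\|E_k\|\le\delta$ and $\sum\rho_k^2<\infty$. □

Independent, identically distributed, nonconstant weights almost surely violate (Q). They are nevertheless likely to succeed on a problem that is fixed before they are drawn.

**Proposition 3.7** *Let the $\theta_k$ be independent and uniformly bounded, with a common mean. For fixed $F$ and fixed $(x_0,B_0)$ near $(x_*,J_*)$, the conclusion of Definition 1 holds with probability at least $1-C(\|B_0-J_*\|^2+\|x_0-x_*\|)$.*

*Proof.* Let $\beta$ be the mean of $c_k$. By (3), $T_c(E,z)$ is affine in $c$, with slope $O(\rho\|E\|)$. Taylor's formula and (6) show that the mean of $\Phi_\beta(T_{c_k}(E,z))$ is at most $\Phi_\beta(E)-\rho^2/4$, since $\delta$ is small. For a suitable $C$, the process

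$$\Phi_\beta(E_k)+\tfrac14\sum_{j<k}\rho_j^2+C2^{-k}\|x_0\|,$$

stopped when $\|E_k\|>\delta$ or $x_k=0$, is thus a nonnegative supermartingale. The maximal inequality bounds the probability that $\|E_k\|$ ever exceeds $\delta$. Outside that event, the convergence theorem for supermartingales gives $\sum\rho_k^2<\infty$ almost surely. □

## 4 Counterexamples

We first construct the gradients and the matrices, and afterwards the function. A *trajectory* is a sequence of nonzero vectors $g_k$ and matrices $B_k=I+E_k$, with $E_0=0$, that obeys (2) with $s_k=-B_k^{-1}g_k$ and $y_k=g_{k+1}-g_k$. Thus $E_{k+1}=E_k+g_{k+1}w_k^T$.

The *defect* of step $k$ is $y_k-s_k=g_{k+1}+E_ks_k$. A step is *exact* if its defect is zero. Then $E_{k+1}=T_{c_k}(E_k,z_k)$, and $s_{k+1}$ is parallel to $B_k^{-1}E_ks_k$. For a matrix of rank one, (3) reads

$$T_{1-\theta}(ua^T,z)=\frac{1+\theta h}{1+h}\,u(P_za)^T,\qquad h=(z^Tu)(a^Tz).\tag{12}$$

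The trajectory is *at rest* at time $k$ if $E_kg_k=0$. Then $s_k=-g_k$, and the choice $g_{k+1}=\eta v$ has defect $\eta v$. We call this a *kick* along $v$. A *move* is a kick followed by exact steps, ending at rest. The kick counts as one of its steps, and $\eta>0$ is always taken sufficiently small.

Let $S$ be a subspace containing $g_k$, the range of $E_k$ and the kick. It then contains all steps, gradients and ranges during the move, and the restrictions $E_j|_S$ obey the same recursion in $S$. The state is *standard on $S$* if

$$E_k|_S=ua^T,\qquad u,a\in S,\quad\|u\|=1,\quad a\perp u,\quad g_k\parallel u.$$

It is *standard* if this holds with $S=R^n$, and *clean* if $E_k=0$. In the next lemma $E=E_k$, the matrix after the move is $E'$, and limits are taken as $\eta\to0$.

**Lemma 4.1** *The following moves exist, and in each of them all new gradients tend to zero.*

*(a) Let the state be at rest, with $E|_S=ua^T$ for a unit vector $u\in S$ and $a\perp u$. A move of one or two steps gives a state standard on $S$, with the same $u$ and with $E'\to E$. It has two steps if $g_k^Tu\ne0$. If $a=0$ and $u\nparallel g_k$, then $E'|_S\ne0$.*

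*(b) Let the state be standard on $S$. Let $v\in S$ be a unit vector with $v\perp u$ and $a^Tv\ne0$, and put $\Pi=\operatorname{span}(u,v)$. A move of three steps gives $E'S\subset\Pi$, $E'\Pi=0$ and*

$$E'\to E-(a^Tv)\,u\,(v+c_{k+1}E^Tv)^T.\tag{13}$$

*If $v\parallel a$, then $E'|_S=0$.*

*(c) Let the state be standard, with $\alpha=\|a\|>0$. For an angle $\phi$ put $h=\alpha\sin\phi\cos\phi$ and*

$$h'=-h\,\frac{1+\theta_{k+1}h}{1+h},\qquad \kappa=\cos^2\phi\;\frac{1+\theta_{k+1}h}{1+h}\;\frac{1+\theta_{k+2}h'}{1+h'}.\tag{14}$$

*If $h\ne0$ and $\kappa$ is defined and nonzero, a move of four steps gives a standard state with $E'\to\kappa E$.*

*Proof.* At a kick, $w_k\to(s_k+c_kE^Ts_k)/\|s_k\|^2$ and $E_{k+1}\to E$. The limiting matrices $B_j$ found below are nonsingular and the limiting denominators $1+z_j^TE_jz_j$ are nonzero, so all steps are defined for small $\eta$.

(a) Kick along $u$. If $w_k^Tu=0$, the new state is already standard on $S$. Otherwise take one exact step. It is along $u$, and it gives $0\ne g_{k+2}\parallel u$ and $E_{k+2}u=0$. Also $E_{k+2}\to T_{c_{k+1}}(E,u)=E$. The claim about two steps follows from $w_k^Tu\to s_k^Tu/\|s_k\|^2$. If $a=0$, the component of $w_k$ in $S$ tends to $s_k/\|s_k\|^2$, and the last claim follows from (12).

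(b) Kick along $v+tu$. Then $E_{k+1}|_S$ has range in $\Pi$. Its restriction to $\Pi$ is nonsingular, because $u$ and $v+tu$ are independent, and so are the functionals $a^T$ and $w_k^T$ on $\Pi$. Indeed $a^Tu=0\ne a^Tv$, while $w_k^Tu\ne0$ since $w_k^Ts_k=1$.

The next two exact steps are parallel to $d=B_{k+1}^{-1}(v+tu)$ and $B_{k+1}^{-1}E_{k+1}d$. These vectors tend to $v+(t-a^Tv)u$ and $(a^Tv)u$. By the intermediate value theorem we can choose $t=t(\eta)\to a^Tv$ so that $s_{k+1}\perp s_{k+2}$. Then $E_{k+2}\to T_{c_{k+1}}(E,v)$, which is the limit in (13). This limit annihilates $u$, so it is also the limit of $E'=E_{k+3}$.

Since $E_{k+2}s_{k+1}=0$ and the two steps are orthogonal, (3) shows that $E'$ annihilates both. Thus $E'\Pi=0$. The kernel of $E_{k+2}|_\Pi$ is exactly $\operatorname{span}(s_{k+1})$, so $g_{k+3}=-E_{k+2}s_{k+2}$ is a nonzero vector of $\Pi$, and the trajectory is at rest. If $v\parallel a$, then (2) shows that the rows of every $E_j|_S$ lie in $\Pi$, so $E'|_S=0$.

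(c) Choose coordinates with $u=e_1$ and $a=\alpha e_2$. All vectors, rows and columns remain in this plane, and we work there. Put $z=(\cos\phi,\sin\phi)^T$ and kick along $(I+E)z$, which is not parallel to $u$. As in (b), $E_{k+1}$ is nonsingular. So $E_{k+2}$ has rank one, and its range, say $\operatorname{span}(u')$, does not contain $g_{k+2}=-E_{k+1}s_{k+1}$. It follows that $s_{k+2}\nparallel u'$.

The directions of $s_{k+1}$ and $s_{k+2}$ tend to those of $z$ and $e_1$. Two applications of (12) give

$$E_{k+2}\to\alpha\cos\phi\,\frac{1+\theta_{k+1}h}{1+h}\;e_1(-\sin\phi,\ \cos\phi),\qquad E_{k+3}\to\kappa E.$$

The first limit has $(1,1)$ entry $h'\ne0$, so $0\neq g_{k+3}\parallel u'$. The kernel of $E_{k+3}$ is $\operatorname{span}(s_{k+2})$, which does not contain $u'$. One more exact step, along $u'$, therefore gives $0\ne g_{k+4}\parallel u'$ and $E_{k+4}u'=0$, with $E_{k+4}\to\kappa E$. □

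For example, take a Pearson step followed by a McCormick step in (c), with $\alpha<2$ and $\tan\phi=\alpha/2$. Then $\kappa=1/(1-\alpha^2/4)$, so the error grows however small it is.

**Lemma 4.2** *Suppose that $n\ge2$ and (Q) fails, or that $n\ge4$ and (V) fails. From any clean state, finitely many of these moves lead to a standard state with $\|a\|$ as large as we wish. Given $\theta_*<\limsup\theta_j$, its time $k$ can be chosen so that $\theta_{k+1}>\theta_*$.*

*Proof.* At a state standard on $S$, move (a) takes two steps and changes $E$ arbitrarily little. We call this *waiting*.

*Case 1: (Q) fails.* From a clean state, move (a) gives a standard state with $a\ne0$ in two steps. Move (b) makes it clean again in three. With waiting, we can therefore have a standard state with $a\ne0$ at any sufficiently late time $k_0$. Choose $k_0$ so that

$$d_j=\theta_{k_0+4j+1}-\theta_{k_0+4j+2}$$

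is not square summable, and let $\alpha_0=\|a\|$ at time $k_0$. By (14), move (c) at time $k_0+4j$ satisfies

$$\log\kappa\ge d_jh-C_0h^2$$

for small $h$ and the corresponding small $\phi$, uniformly for $\alpha\ge\alpha_0/e$.

Given $M>0$, put $D=\sum_{j<N}d_j^2$ and use $h=Md_j/D$ in the $j$th move, $j<N$. If $d_j=0$, wait twice instead. The terms $d_jh$ are nonnegative and sum to $M$. The terms $C_0h^2$ sum to $C_0M^2/D$, which tends to zero as $N\to\infty$. For large $N$ and small kicks, $\log\alpha$ thus stays above $\log\alpha_0-1$ and ends above $\log\alpha_0+M-1$.

*Case 2: (Q) holds and (V) fails.* We work in $R^4$ and extend $E$ by zero. Move (a) gives $E=qe_4^T$ with $0\ne q\perp e_4$, in suitable orthonormal coordinates. Let $S=e_4^\perp$. Another move (a), with $u\in S$ not parallel to $q$, gives a state standard on $S$ with

$$E=ua^T+(pu+b)e_4^T,$$

where $a$ and $b$ are nonzero vectors in the plane $S\cap u^\perp$.

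After a move (b), the restriction $E'|_S$ has rank at most one and square zero, so move (a) makes the state standard on $S$ again. We call this pair of moves a *turn*. It takes four or five steps. By (13), a turn starting at time $k$ has the limiting effect

$$a\mapsto a'=a-(a^Tv)v,\qquad p\mapsto p+c_{k+1}\,b^T(a'-a),\tag{15}$$

with $u$ and $b$ unchanged. Choosing $v$ amounts to rotating $a$ through an angle $\phi$, $0<|\phi|<\pi/2$, and multiplying it by $\cos\phi$. For a given $\phi$ this map is continuous in the state. So a finite sequence of turns follows (15) as closely as we wish.

After at most two turns, say at time $k_0$, the current vector $a=a_0$ satisfies $|t_0|\le1/16$, where $t=b^Ta/(\|b\|\|a_0\|)$. We claim that (15) can then follow any finite sequence $t_1,t_2,\dots$ with

$$|t_j|\le\tfrac18,\qquad\sum_j(t_{j+1}-t_j)^2\le\tfrac18.\tag{16}$$

Indeed, write $t_j=\ell\sin\psi$, where $\ell=\|a\|/\|a_0\|\ge3/4$ and $|\psi|\le\pi/6$. A turn gives $t_{j+1}=\ell\cos\phi\sin(\psi+\phi)$, that is,

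$$\ell\sin(\psi+2\phi)=2t_{j+1}-t_j.$$

This equation has a solution with $|\psi+2\phi|\le\pi/6$ and $|\phi|\le2|t_{j+1}-t_j|$. Then $|\psi+\phi|\le\pi/6$, and the product of all the cosines is at least $1-2\sum(t_{j+1}-t_j)^2\ge3/4$. This proves the claim.

By waiting, we start turn $j\ge0$ at time $k_0+6j$ or $k_0+6j+1$. If $\phi=0$ we only wait. Put $\hat c_j=c_{k_0+6j+1}$. By (15), (Q) and the Cauchy–Schwarz inequality, the total change in $p$ is

$$\|b\|\|a_0\|\sum_j\hat c_j(t_{j+1}-t_j)+O(1),\tag{17}$$

uniformly under (16).

Suppose that (17) were bounded. Taking $t_j=t_0+\xi_j$, we see that the functional $\xi\mapsto\sum\hat c_j(\xi_{j+1}-\xi_j)$ is bounded on finitely supported sequences with $\xi_0=0$, for the norm $\|\xi\|_\infty+\|(\xi_{j+1}-\xi_j)_j\|_2$. The Hahn–Banach theorem represents it as

$$\sum_j\beta_j\xi_j+\sum_jd_j(\xi_{j+1}-\xi_j),\qquad\beta\in\ell^1,\ d\in\ell^2.$$

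Testing on unit sequences gives $(\hat c_{j-1}-d_{j-1})-(\hat c_j-d_j)=\beta_j$. So $\{\hat c_j\}$ satisfies (V). By (Q), a tail of $\{c_k\}$ differs by a square summable sequence from the one that repeats each $\hat c_j$ six times. Hence $\{\theta_k\}$ satisfies (V), a contradiction.

We can therefore make $|p|$ arbitrarily large. Move (b) with $v\parallel a$ now gives $E=q'e_4^T$ with $q'\perp e_4$ and $\|q'\|\ge|p|-O(1)$. Move (a), with $S=R^n$, makes this state standard.

*The final time.* Since we can wait, it is enough that $k+1$ belong to a parity class along which $\theta_j$ attains its upper limit. If $\theta_{j+1}-\theta_j\to0$ along either parity class, both classes have this property. Otherwise we are in Case 1 and may choose the parity of $k_0$. □

**Lemma 4.3** *Let the state at time $k$ be standard, with $\alpha=\|a\|>2$. Each of the following can be achieved by an arbitrarily small kick followed by exact steps, with all new gradients outside any given compact subset of $R^n\setminus\{0\}$:*

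*(i) a breakdown;*

*(ii) a move to a standard state, with $\|g_{k+2}\|>\frac\alpha2\|g_{k+1}\|$;*

*(iii) if $\theta_{k+1}>4/\alpha^2$, a move to a standard state, with $\|g_{k+3}\|$ arbitrarily large.*

*Proof.* We kick as in Lemma 4.1(c).

(i) If $\theta_{k+1}\ne1$, note that $z_{k+1}^TB_{k+1}z_{k+1}\to1+h$, which changes sign for $\phi\in[-\pi/4,0]$. If $\theta_{k+1}=1$, then $\det B_{k+2}\to1-h$, which changes sign on $[0,\pi/4]$. In either case, for small $\eta$ some $\phi$ gives an exact zero, and $g_{k+2}\neq0$ there.

(ii) The ratio $\|g_{k+2}\|/\|g_{k+1}\|$ tends to $\|Ez\|/\|(I+E)z\|$, which equals $\alpha$ when $\tan\phi=-1/\alpha$. Lemma 4.1(c) excludes only finitely many values of $h$, so a nearby angle will do.

(iii) The determinant $\mu=\det B_{k+2}$ tends to $(1-\theta_{k+1}h^2)/(1+h)$, which changes sign at a point of $(0,\pi/4)$. Fix a small $\eta$. Then $\mu$ is analytic in $\phi$ and has an isolated zero near that point. We let $\phi$ approach this zero, with $\mu\ne0$.

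Write now $E_{k+2}=ua^T$, with $\|u\|=1$, and $g=g_{k+2}$. Then $\mu=1+a^Tu$. By the proof of Lemma 4.1(c), neither $a$ nor $g$ is parallel to $u$, even at the zero of $\mu$. The angle between $g$ and the line of $u$ tends to zero with $\eta$. Hence $a^Tg$, $u^Tg$ and $\omega=a^TP_ug$ are nonzero, and $\omega/u^Tg$ is small. With $s=s_{k+2}$ and $z=z_{k+2}$,

$$\mu s=(a^Tg)u-\mu g,\qquad g_{k+3}=(a^Tg)u/\mu .$$

So $\|g_{k+3}\|\to\infty$ as $\mu\to0$. Also $s^TB_{k+2}s=-s^Tg\ne0$. By (12), $E_{k+3}u=\sigma u$, where

$$\sigma=\Big(\theta_{k+2}\,\mu-c_{k+2}\frac{\|\mu s\|^2}{(\mu s)^Tg}\Big)\frac{a^TP_zg}{a^Tg}\ \longrightarrow\ -c_{k+2}\frac{\omega}{u^Tg}.$$

Thus $\sigma$ is small, and the next exact step is defined and lies along $u$. It gives $g_{k+4}=\sigma g_{k+3}/(1+\sigma)$. If $c_{k+2}\ne0$, this tends to infinity. If $c_{k+2}=0$, it tends to $\omega u$, which is nonzero and of size $O(\eta)$. In both cases the state at time $k+4$ is standard, and each new gradient is either arbitrarily small or arbitrarily large. □

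**Theorem 4.4** *Let $\{\theta_k\}$ be bounded. Suppose that $n\ge2$ and (Q) fails, or that $n\ge4$ and (V) fails. For each $\varepsilon\in(0,1)$ there is an $f\in C^\infty(R^n)$ with*

$$\nabla f(0)=0,\qquad\nabla^2f(0)=I,\qquad\sup_x\|\nabla^2f(x)-I\|\le\varepsilon,$$

*such that, for $F=\nabla f$ and $B_0=\nabla^2f(x_0)=I$, each of the following occurs for some starting points arbitrarily near $0$:*

*(i) the method breaks down;*

*(ii) it is defined for all $k$, and $\limsup\|x_{k+1}\|/\|x_k\|=\infty$;*

*(iii) provided that $\limsup\theta_k>0$, it is defined for all $k$, and $\limsup\|x_k\|=\infty$.*

*Proof.* For (i), start from a clean state and apply Lemmas 4.2 and 4.3(i). For (ii) and (iii), apply Lemma 4.2 and the corresponding part of Lemma 4.3. Then return to a clean state, by Lemma 4.1(b) if $a\neq0$, and repeat with ratios or gradients tending to infinity.

We build countably many trajectories of each type, with initial gradients tending to zero. The construction proceeds in stages $i=1,2,\dots$. A stage either starts a trajectory or extends one by a move or a breakdown. Every unfinished trajectory is visited again. Let $Z_i$ be the finite set of gradients added at stage $i$.

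After stage $i$, choose $\chi_i\in C_c^\infty(R^n\setminus\{0\})$ equal to one on an open set $O_i\supset Z_i$, with support disjoint from the earlier supports. This is possible because $Z_i$ can be made to avoid those supports. Next choose $0<t_i\le\frac12\min_{g\in Z_i}\|g\|$ so small that $\|r\|\le t_i$ implies

$$Z_i+r\subset O_i,\qquad\|\chi_i(x)\,r^Tx\|_{C^{i+2}}\le2^{-i}\varepsilon.$$

The kick at stage $j$ is required to have norm at most $2^{-j}\min_{i<j}t_i$.

Let $r_i$ be the sum of the defects at all later stages of the same trajectory as stage $i$. Then $\|r_i\|\le t_i$. Define

$$f(x)=\tfrac12\|x\|^2-\sum_i\chi_i(x)\,r_i^Tx.$$

The series converges uniformly with all its derivatives, and each term vanishes near $0$. So $f$ is smooth and has the three displayed properties.

For a gradient $g_k$ added at stage $i$, put $x_k=g_k+r_i$. Then $x_k\in O_i$, so $\nabla f(x_k)=g_k$ and $\nabla^2f(x_k)=I$. The difference $x_{k+1}-x_k$ is $y_k$ minus the defect of step $k$, which is $s_k$. Hence $(x_k,B_k)$ is the sequence produced by the algorithm. Finally $\frac12\|g_k\|\le\|x_k\|\le\frac32\|g_k\|$, and (i)–(iii) follow. □

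Theorems 3.3, 3.6 and 4.4 together give our main result.

**Theorem 4.5** *A bounded sequence $\{\theta_k\}$ is admissible in dimension $2$ or $3$ if and only if it satisfies (Q). It is admissible in a dimension $n\ge4$ if and only if it satisfies (V).*

A sequence of zeros and ones with infinitely many changes violates (Q) and has upper limit one, so Theorem 4.4(iii) applies to it with $n=2$. Table 1 lists some sequences in $[0,1]$. Each "no" in it comes with unbounded iterates.

| $\theta_k$ | class $\mathcal A$, by [6] | class $\mathcal P$, $n=2,3$ | class $\mathcal P$, $n\ge4$ |
|---|---|---|---|
| constant or monotone | yes | yes | yes |
| $\frac12\big(1+(-1)^k/(k+1)\big)$ | yes | yes | yes |
| $\frac12\big(1+\sin\log(k+1)\big)$ | yes | yes | no |
| $\frac12\big(1+(-1)^k/\sqrt{k+1}\big)$ | yes | no | no |
| $1,0,1,0,\dots$ | yes | no | no |

Table 1: Admissibility of some sequences of weights.

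## 5 Conclusions

The replacement of $B^Ts$ by $Bs$ is essential to the theorem of [6]. The vector $Bs$ differs from $y$ only by the secant residual, while $B^Ts$ can differ from $y$ even when that residual vanishes. For this reason each weight in the class $\mathcal P$ has its own measure of error $\Phi_\beta$, and changes of weight can make the error grow.

In at most three variables, only changes that are not square summable can destroy local convergence. A fourth variable allows the motion (15), in which one entry of the error accumulates the sum $\sum\hat c_j(t_{j+1}-t_j)$. Then even arbitrarily slow oscillation between two values is enough.

The characterization concerns unit steps and weights fixed in advance. It does not decide the convergence of rules that compute $\theta_k$ from the iterates. The counterexamples are smooth but not analytic, and they use specially chosen starting points. We do not know whether the same conditions are necessary for analytic functions.
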